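# Heavy-Tailed Deep Equilibrium Models as Gaussian Processes: Commuting Limits without Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep equilibrium model (DEQ) applies one layer infinitely many times. Gao, Huo, Liu and Gao proved that a wide DEQ tends to a Gaussian process, and that its limits of depth and width commute, when the weights are Gaussian and small enough to make the layer a contraction. We extend their theorem to weights so heavy-tailed that the operator norm of the shared matrix diverges. Suppose that the normalized weights are i.i.d. and centered, with $\mathbb E[X^2\log^{10}(e+|X|)]<\infty$. Throughout the stable phase of mean-field theory, the forward pass at finite width then converges with high probability, at a geometric rate independent of the width. The empirical kernel converges uniformly over all depths, and the outputs tend to a Gaussian process. For ReLU, the admissible gain grows from $1/(2\sqrt2)$ to the optimal $\sqrt2$. For bounded activations, the Gaussian process limit holds under finite variance alone.

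## 1 Introduction

Randomly initialized neural networks of large width behave like Gaussian processes [19, 23]. This neural network–Gaussian process (NNGP) correspondence is a central limit phenomenon, so one expects it to depend on the hidden weights only through their variance. At a fixed depth, this expectation has been confirmed in many settings.

Infinite depth is harder. A deep equilibrium model [3] iterates a single layer to convergence, so the depth tends to infinity before the width does. Gao, Huo, Liu and Gao [11, Theorem 4.4] established the NNGP correspondence for DEQs whose shared matrix $W$ has Gaussian entries of variance $\sigma^2/n$, with $\sigma<1/(2\sqrt2)$. Their proof exchanges the two limits by using $\|W\|<1$. Heavy tails destroy this bound at every gain. If the weights have tail index $\alpha\in(2,4)$, the largest entry of $W$ already has order $n^{2/\alpha-1/2}$. It is then unclear whether the forward pass converges at all.

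In this paper, we prove that it does converge, and that the limits of depth and width still commute. We need a second moment with a logarithmic factor, and neither symmetry nor a density for the entries of $W$. We also replace the smallness of $\sigma$ by the stability conditions of mean-field theory. The main new step shows that a computation of logarithmic depth cannot align itself with the large entries of $W$, even though it reuses $W$ in every layer.

## 2 Related Works

Analyses of wide nonlinear DEQs usually assume Gaussian weights of small variance, both for the NNGP correspondence [11] and for training [18]. Agarwala and Schoenholz [1] studied how the matrix ensemble affects the stability of DEQs. The mean-field boundary between order and chaos that appears below is the one described by Poole et al. [21].

More is known at finite depth. Yang's tensor programs [23] allow shared Gaussian weights, and Agazzi, Mosig García and Trevisan [2] recently obtained convergence rates for them. Golikov and Yang [12] allow non-Gaussian weights with all moments. Han [14] proves non-asymptotic universality for first order methods with light-tailed matrices. Bassetti and De Palma [5] treat convolutional networks of fixed depth with $2+\varepsilon$ moments. For noisy recurrent networks, Touboul [22] proves universality on bounded time intervals with sub-Gaussian couplings, and gives numerical evidence for tail indices between two and four. These results do not address infinite depth at finite width.

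The closest heavy-tailed results concern linear maps. Bordenave, Caputo, Chafaï and Tikhomirov [8] bounded the spectral radius of $W$ for symmetric entry laws with $2+\varepsilon$ moments. Bordenave, Chafaï and García-Zelada [9] showed that it tends to $\sigma$ under finite variance alone. A nonlinear network instead involves products $D_tW\cdots D_1W$, whose diagonal factors vary with the layer and depend on $W$. We know of no earlier convergence theorem for nonlinear DEQs in which $\|W\|$ diverges.

Several of our tools are borrowed. Gaussian conditioning and the argument for Lemma 4.2 follow work on message passing [6, 7]. Lemma A.4 is a variant of the Lindeberg method [10] for minima over delocalized vectors [15, 20]. Removing several rows to create independence is related to the leave-$k$-out method of [14]. Here the removed neurons take arbitrary values, and the resulting estimate needs no bound on $\|W\|$ beyond a power of $n$.

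## 3 Preliminary and Overview of Results

We consider the network
$$
h^0(x)=0,\qquad z^\ell(x)=Wh^\ell(x)+Ux,\qquad h^{\ell+1}(x)=\phi(z^\ell(x)),\qquad f^\ell(x)=Vh^\ell(x). \tag{1}
$$
The DEQ is $f^\infty(x)=Vh^\infty(x)$, where $h^\infty(x)=\lim_\ell h^\ell(x)$. We set $h^\infty(x)=0$ if the limit does not exist.

The matrices $U,W,V$ are independent, and the following laws do not depend on $n$.

- $W=\sigma X/\sqrt n\in\mathbb R^{n\times n}$, where $\sigma>0$ and the $X_{ij}$ are i.i.d. with mean zero and variance one.
- The entries of $\sqrt n\,V\in\mathbb R^{n_{out}\times n}$ are i.i.d. with mean zero and variance $\sigma_v^2$.
- The rows of $U\in\mathbb R^{n\times n_{in}}$ are i.i.d. and square integrable. We write $B(x)=(Ux)_1$.

The activation $\phi$ is 1-Lipschitz; any other Lipschitz constant can be absorbed into $\sigma$. It has finitely many *kinks*, possibly none, and $\phi'$ is Lipschitz on each complementary interval. At a kink, $\phi'$ denotes the right derivative. Our moment condition is
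$$
\mathbb E\big[X_{11}^2\log^{10}(e+|X_{11}|)\big]<\infty. \tag{M}
$$
It follows from any moment of order greater than two.

The limit is described by a centered Gaussian family $(g^\ell(x))_{\ell,x}$, independent of $B$, with $g^0=0$ and
$$
\mathbb E\,g^{\ell+1}(x)g^{k+1}(x')=\sigma^2\,\mathbb E\,\phi\big(g^\ell(x)+B(x)\big)\,\phi\big(g^k(x')+B(x')\big). \tag{2}
$$
Put $\Sigma^\ell(x,x')=\mathbb E\,g^\ell(x)g^\ell(x')$. For Gaussian $U$, these are the kernels of [11] with the index shifted by one.

**Definition 3.1.** An input $x$ is *stable* if $q_\ell:=\Sigma^\ell(x,x)$ tends to some $q\in(0,\infty)$ and
$$
\chi:=\sigma^2\,\mathbb E\,\phi'(Z)^2<1,\qquad \nu:=\sigma^2q^{-1/2}\,\mathbb E[\xi\,\phi(Z)\phi'(Z)]\in(-1,1).
$$
Here $Z=\sqrt q\,\xi+B(x)$, with $\xi$ an independent standard Gaussian.

The number $\nu$ is the slope of the variance recursion at $q$, and $\chi=1$ is the edge of chaos. Neither depends on the law of $X_{11}$. They describe the network only after the width has become infinite, which leads to our first question.

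> *Q1: At finite width, does the forward pass converge even when $\|W\|$ diverges?*

**Theorem 3.2 (Informal version of Theorem 4.5).** *Under (M), the forward pass at a stable input converges geometrically with high probability. The limits of depth and width commute, and the DEQ tends to a Gaussian process.*

We split $W$ into a truncated part and a part containing the large entries. A comparison with Gaussian weights shows that a fixed number of truncated layers contracts delocalized perturbations. The large entries turn out to be negligible for $O(\log n)$ layers. By then the iterates lie in a ball so small that a deterministic argument controls all remaining layers.

> *Q2: Can finite variance alone be enough?*

**Theorem 3.3 (Informal version of Theorem 4.7).** *For bounded activations, finite variance suffices for the forward pass to remain near an exact equilibrium, and for the NNGP correspondence to hold there.*

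## 4 Main Results

Vectors carry the **normalized** inner product $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and norm $\|v\|=\langle v,v\rangle^{1/2}$. Thus $\|v\|_\infty\le\sqrt n\|v\|$. For square matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the usual Frobenius norm.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Random $o(1)$ terms tend to zero in probability, and $\varepsilon_n$ denotes a deterministic sequence tending to zero. Constants do not depend on $n$. When the input is fixed, we omit it and write $b=Ux$.

### 4.1 $f^\ell$ as a Gaussian Process

We begin with two preparatory facts, proven in Appendices E and B respectively.

**Lemma 4.1.** *Assume (M), or that $\phi$ is bounded. For fixed $\ell,k,x,x'$,*
$$
\sigma^2\langle h^\ell(x),h^k(x')\rangle\to\mathbb E\,g^\ell(x)g^k(x'),\qquad n^{-1/2}\|h^\ell(x)\|_\infty\to0
$$
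*in probability. No smoothness of $\phi$ beyond the Lipschitz property is needed.*

**Lemma 4.2.** *If $x$ is stable, then $(g^\ell(x))_\ell$ is Cauchy in $L^2$. Hence $\Sigma^\infty=\lim_\ell\Sigma^\ell$ exists on pairs of stable inputs.*

### 4.2 On the Contraction of the Truncated Layers

Set $K=n^{1/100}$, $\kappa=5\sigma+2$ and $\gamma=1/(4\kappa)$. Write $W=L+S$, where
$$
L_{ij}=\frac{\sigma}{\sqrt n}\Big(X_{ij}1_{|X_{ij}|\le K}-\mathbb E\,X_{ij}1_{|X_{ij}|\le K}\Big).
$$
The entries of $S$ are centered, with variance at most $\sigma^2\tau/n$, where $\tau=\mathbb E[X_{11}^2;|X_{11}|>K]\to0$.

A vector $v$ is *flat* if $\|v\|_\infty\le n^{1/40}$. An *approximate orbit* is a sequence of flat vectors $P^0=0,P^1,\dots,P^k$ with
$$
\|P^{t+1}-\phi(LP^t+b)\|\le\varepsilon_n .
$$

A *gate* is a diagonal matrix $D$ with entries in $[-1,1]$. It is *$r$-adapted to $z$* if, for all but at most $rn$ indices $i$, the entry $D_{ii}$ lies between the infimum and supremum of $\phi'$ on $[z_i-r,z_i+r]$. The *secant gate* of $z',z''$ has entries $\int_0^1\phi'(z_i'+t(z_i''-z_i'))\,dt$.

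Put $\rho=r^{3/2}/10$. If $z'$ and $z''$ are within $2\rho$ of $z$, Markov's inequality gives
$$
|z_i'-z_i|,\ |z_i''-z_i|\le r/2\quad\text{outside a set of at most }rn/2\text{ indices}. \tag{3}
$$
In particular, their secant gate is $r$-adapted to $z$. The next lemma is proven in Appendix C and uses only finite variance.

**Lemma 4.3.** *Let $x$ be stable. There are integers $p,k_0$ and $r>0$ such that, for any fixed $k\ge k_0$, $R,\delta>0$ and any $\varepsilon_n\to0$, the following holds w.h.p. For every approximate orbit, every $z$ with $\|z-LP^k-b\|\le\varepsilon_n$, all gates $D_1,\dots,D_p$ that are $r$-adapted to $z$, and all flat $v^0,\dots,v^p$ of norm at most $R$,*
$$
\|v^p\|\le\gamma\|v^0\|+\kappa^p\sum_{s=1}^p\|v^s-D_sLv^{s-1}\|+\delta. \tag{4}
$$

### 4.3 On the Negligibility of the Large Weights

Although $\|S\|$ may diverge, $S$ is small on the vectors that the network produces. Row $i$ influences the other neurons only through the successive values of neuron $i$. Treating those values as free parameters gives a small set of trajectories that is independent of row $i$.

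Let $T=\lceil C_0\log n\rceil$ for a constant $C_0$, and condition on $U$. A *family of low complexity* assigns a nonempty random set $\mathcal U_A$ of sequences $(u^0,\dots,u^T)$ to each $A\subset[n]$ with $\#A\le T+1$, subject to three conditions.

1. $\mathcal U_A$ depends only on the rows of $W$ outside $A$, and $\mathcal U_A\subset\mathcal U_{A'}$ if $A\subset A'$.
2. Every $u\in\mathcal U_A$ has $\|u^t\|\le1$ for all $t$. For $j\notin A$, it satisfies $|u^0_j|\le a_j$ and $|u_j^{t+1}|\le2|(Wu^t)_j|$. Here $a$ is a fixed vector with $\|a\|\le1$.
3. $\mathcal U_A$ contains an $n^{-2}$-net, for the norm $\max_t\|u^t\|_\infty$, with at most $e^m$ elements, where $m=C\log^4n$.

**Lemma 4.4.** *Assume (M). There is $\varepsilon_n\to0$, depending only on $C_0$, $C$, $\sigma$ and the law of $X_{11}$, such that for each family of low complexity, with probability at least $1-\varepsilon_n$,*
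$$
\|Lu^t\|_\infty\le K^2\quad\text{and}\quad\|Su^t\|\le\varepsilon_n\qquad\text{for all }u\in\mathcal U_\emptyset,\ t\le T.
$$

The proof is in Appendix D. It is the only place where the logarithm in (M) is used.

### 4.4 $f^\infty$ as a Gaussian Process

Our main result is proven in Appendix F.

**Theorem 4.5.** *Assume (M), and fix a finite set of stable inputs. If $\phi$ has kinks, assume that $B(x)$ has a bounded density for each of them. Then the following hold on this set.*

*(a) There are constants $C<\infty$ and $\lambda<1$ such that, w.h.p., $h^\ell(x)$ converges to a locally attracting equilibrium $h^\infty(x)$ and*
$$
\|h^\ell(x)-h^\infty(x)\|\le C\lambda^\ell\qquad\text{for all }\ell\ge0.
$$

*(b) In probability,*
$$
\sup_{0\le\ell\le\infty}\big|\sigma^2\langle h^\ell(x),h^\ell(x')\rangle-\Sigma^\ell(x,x')\big|\to0.
$$
*In particular, both iterated limits and the double limit equal $\Sigma^\infty(x,x')$.*

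*(c) For any depths $\ell_n\to\infty$, including $\ell_n=\infty$, the coordinates of $f^{\ell_n}$ converge jointly in distribution to i.i.d. centered Gaussian processes with covariance $(\sigma_v^2/\sigma^2)\Sigma^\infty$.*

Stability is easy to check when $U$ is Gaussian; see Appendix H.

**Corollary 4.6.** *Assume (M), and let $U$ have i.i.d. nondegenerate centered Gaussian entries. Conclusions (a)–(c) hold for nonzero inputs in each of these cases:*

- *$\sigma<1$ and $\phi\not\equiv0$;*
- *$\phi$ is ReLU and $\sigma<\sqrt2$;*
- *$\phi=\tanh$ and $\chi<1$.*

**Remark.** Piecewise smoothness is not assumed in [11], and it is not needed in the contractive range. If $\mathbb EX_{11}^4<\infty$, then $\|W\|\to2\sigma$ [24]. For $\sigma<1/2$, this gives (a) for every 1-Lipschitz $\phi$. Lemma 4.1 then shows that $g^\ell$ is Cauchy, and Appendix F.5 gives (b) and (c).

### 4.5 Finite Variance and the Sharpness of the Conditions

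For bounded $\phi$, the set of equilibria is compact and, by Brouwer's theorem, nonempty. In the next theorem, proven in Appendix G, $h^\infty(x)$ denotes a measurably chosen equilibrium $h$ that minimizes $\limsup_\ell\|h^\ell(x)-h\|$. This is the limit of the forward pass whenever that limit exists.

**Theorem 4.7.** *Let $\phi$ be bounded, and fix a finite set of stable inputs. Without (M) or any density assumption, $\limsup_\ell\|h^\ell(x)-h^\infty(x)\|\to0$ in probability, and conclusions (b) and (c) hold.*

The following proposition, proven in Appendix H, limits how far the hypotheses can be relaxed.

**Proposition 4.8.**

1. *Assume (M). If $q_\ell\to q\in(0,\infty)$ and $\chi>1$, then (a) fails.*
2. *For ReLU, $U$ as in Corollary 4.6, $x\ne0$ and $\sigma\ge\sqrt2$, we have $q_\ell\to\infty$.*
3. *If instead $\mathbb EX_{11}^2=\infty$, and $\phi(B(x))$ is not almost surely zero, then the pre-activation $z^1_1(x)$ is not tight as $n\to\infty$.*

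## 5 Conclusion and Future Work

The NNGP correspondence for DEQs, and the exchange of depth and width, do not require a bounded weight matrix. They hold throughout the stable phase, under a moment condition within a logarithmic factor of finite variance. We have not removed that factor for unbounded activations or for exact convergence of the forward pass. The linear case [9] suggests that this should be possible. Our results concern the equilibrium selected by the forward pass, so global uniqueness is left open, as is the critical case $\chi=1$.

## References

[1] A. Agarwala, S. Schoenholz. Deep equilibrium networks are sensitive to initialization statistics. ICML, 2022.

[2] A. Agazzi, E. Mosig García, D. Trevisan. Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290.

[3] S. Bai, J. Z. Kolter, V. Koltun. Deep equilibrium models. NeurIPS, 2019.

[4] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab. 44, 2016.

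[5] F. Bassetti, V. De Palma. Gaussian equivalence for CNN with non-Gaussian weights. arXiv:2610.25928.

[6] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory 57, 2011.

[7] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys. 325, 2014.

[8] C. Bordenave, P. Caputo, D. Chafaï, K. Tikhomirov. On the spectral radius of a random matrix: an upper bound without fourth moment. Ann. Probab. 46, 2018.

[9] C. Bordenave, D. Chafaï, D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. Probab. Theory Related Fields 182, 2022.

[10] S. Chatterjee. A generalization of the Lindeberg principle. Ann. Probab. 34, 2006.

[11] T. Gao, X. Huo, H. Liu, H. Gao. Wide neural networks as Gaussian processes: lessons from deep equilibrium models. NeurIPS, 2023.

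[12] E. Golikov, G. Yang. Non-Gaussian tensor programs. NeurIPS, 2022.

[13] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review 53, 2011.

[14] Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061.

[15] Q. Han, Y. Shen. Universality of regularized regression estimators in high dimensions. arXiv:2206.07936.

[16] W. A. Horn. Some fixed point theorems for compact maps and flows in Banach spaces. Trans. Amer. Math. Soc. 149, 1970.

[17] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[18] Z. Ling, X. Xie, Q. Wang, Z. Zhang, Z. Lin. Global convergence of over-parameterized deep equilibrium models. arXiv:2205.13814.

[19] R. Neal. *Bayesian Learning for Neural Networks.* Springer, 1996.

[20] S. Oymak, J. Tropp. Universality laws for randomized dimension reduction, with applications. arXiv:1511.09433.

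[21] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.

[22] J. Touboul. Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang. arXiv:2610.38893.

[23] G. Yang. Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. NeurIPS, 2019.

[24] Y. Q. Yin, Z. D. Bai, P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. Probab. Theory Related Fields 78, 1988.

## A Useful Mathematical Results

Let $G$ have i.i.d. $\mathcal N(0,\sigma^2/n)$ entries, independent of $U$. Write $\bar h^\ell,\bar z^\ell$ for the iterates (1) with $G$ in place of $W$. For $N\subset[n]$, let $1_N$ be the coordinate projection onto $N$.

**Lemma A.1 (Norm bounds).**

*(i) Suppose that an $n\times n$ matrix has independent centered entries, bounded by $\beta$ and of variance at most $\sigma^2/n$. Its norm exceeds $4\sigma+t$ with probability at most $2ne^{-ct^2/\beta^2}$* [4, Corollary 3.12 and Remark 3.13].

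*(ii) Let $\Gamma$ be an $n\times j$ standard Gaussian matrix, and let $Q$ be fixed with $\|Q\|\le1$. The largest singular value of $Q\Gamma$ exceeds $\|Q\|_F+\sqrt j+t$ with probability at most $e^{-t^2/2}$* [13, Propositions 10.1 and 10.3].

In particular, $\|L\|,\|G\|\le\kappa$ w.h.p. We use this without further mention.

**Lemma A.2 (Gaussian conditioning).** *Let $e_1,e_2,\dots$ be orthonormal, with $e_j$ a measurable function of $U,Ge_1,\dots,Ge_{j-1}$. Then the $Ge_j$ are i.i.d. $\mathcal N(0,\sigma^2I)$ and independent of $U$.*

*Proof.* By induction and rotation invariance, the restriction of $G$ to the orthogonal complement of $e_1,\dots,e_{j-1}$ retains its Gaussian law given $U,Ge_1,\dots,Ge_{j-1}$. ∎

**Lemma A.3 (Gaussian weights at finite depth).** *For finitely many depths and inputs, the empirical law of the rows of $((G\bar h^\ell(x))_{\ell,x},U)$ converges to the law of $((g^\ell(x))_{\ell,x},U_1)$. The convergence is in probability, in the Wasserstein distance $\mathcal W_2$.*

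*Proof.* Apply Gram–Schmidt to the $\bar h^\ell(x)$ in order of depth, inserting a new unit vector whenever no new direction appears. By Lemma A.2, the rows of $((Ge_j)_j,U)$ are i.i.d., so their empirical law converges in $\mathcal W_2$.

The $G\bar h^\ell(x)$ are linear combinations of the $Ge_j$. Their coefficient matrix $c$ has $cc^\top$ equal to the Gram matrix of the $\bar h^\ell(x)$. Convergence of the Gram matrix up to depth $\ell$ therefore gives the claim up to depth $\ell$. Since $\phi$ is Lipschitz, this gives convergence of the Gram matrix up to depth $\ell+1$, with the limit prescribed by (2). ∎

**Lemma A.4 (Comparison).** *Fix $J,R$ and put $\eta=1/40$. Let $\mathcal T$ be a set, depending only on $n$ and $U$, of tuples $(v^a,y^a)_{a\le J}$ with $v^a$ flat and $\|v^a\|,\|y^a\|\le R$. There is $\varepsilon_n'\to0$ such that $\mathbb P(\mathcal E_L)\le\mathbb P(\mathcal E_G)+o(1)$, where:*

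- *$\mathcal E_L$ is the event that some tuple in $\mathcal T$ has $Lv^a=y^a$ for all $a$;*
- *$\mathcal E_G$ is the event that some tuple in $\mathcal T$ and some $N$ with $\#N\le5n^{1-3\eta}$ have $\|1_{N^c}(Gv^a-y^a)\|\le\varepsilon_n'$ for all $a$.*

*Proof.* Condition on $U$ and assume $\mathcal T\neq\emptyset$. Choose an $n^{-1}$-net $\mathcal T_0\subset\mathcal T$ with $\log\#\mathcal T_0\le Cn\log n$. Put $\psi(t)=t^2/(1+t^2)$, $\beta=n^{4\eta}$ and $\Delta=n^{1-3\eta}$. For a matrix $A$, define
$$
H(A;v,y)=\sum_{a,i}\psi\big((Av^a-y^a)_i\big),\qquad \Phi(A)=-\frac1\beta\log\sum_{\mathcal T_0}e^{-\beta H(A;v,y)}.
$$
Then $0\le\min_{\mathcal T_0}H-\Phi=o(\Delta)$. On $\mathcal E_L\cap\{\|L\|\le\kappa\}$, we have $\Phi(L)\le\Delta$.

The derivatives of $\psi$ are bounded and the $v^a$ are flat. Hence derivatives in a single matrix entry satisfy $|\partial^s\Phi|\le C\beta^{s-1}n^{s\eta}$ for $s=1,2,3$. Take a smooth $\varphi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. The third derivative of $\varphi(\Phi/\Delta)$ in any entry is at most $Cn^{14\eta-1}$.

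Let $G'=(1-o(1))G$ have the same entry variance as $L$. Replace the entries one at a time and expand to third order. Since $\mathbb E|L_{ij}|^3\le CKn^{-3/2}$,
$$
\big|\mathbb E\varphi(\Phi(L)/\Delta)-\mathbb E\varphi(\Phi(G')/\Delta)\big|\le CKn^{14\eta-1/2}=o(1).
$$
If $\Phi(G')<2\Delta$, some tuple has $H\le5\Delta/2$. Let $N$ consist of the rows containing a residual of modulus greater than one. Then $\#N\le5\Delta$, and the other squared residuals sum to at most $5\Delta$. Finally, $\|G-G'\|=o(1)$. ∎

We record two consequences for tuples as in $\mathcal E_G$. First, every flat $v$ satisfies
$$
\|1_Nv\|\le\sqrt5\,n^{-\eta/2}. \tag{5}
$$
Second, suppose that the tuples include pairs $(P^t,Y^t)_{t\le k}$ with $P^0=0$ and $\|P^{t+1}-\phi(Y^t+b)\|\le\varepsilon_n$. Then, uniformly over such tuples,
$$
\|P^t-\bar h^t\|=o(1),\qquad \|1_{N^c}(Y^t+b-\bar z^t)\|=o(1). \tag{6}
$$
Indeed, the first estimate at $t$ implies the second at $t$. That gives the first at $t+1$ outside $N$. On $N$, the vector $P^{t+1}$ is negligible by (5), and $\bar h^{t+1}$ is negligible by the $\mathcal W_2$ convergence in Lemma A.3.

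**Theorem A.5 (Horn [16], finite-dimensional case).** *Let $S_0\subset S_1\subset S_2\subset\mathbb R^n$ be nonempty and convex, with $S_0,S_2$ compact and $S_1$ open in $S_2$. Let $F:S_2\to S_2$ be continuous. If $F^p(S_1)\cup F^{p+1}(S_1)\subset S_0$ for some $p\ge1$, then $F$ has a fixed point in $S_0$.*

## B Proof of Lemma 4.2

Let $g,g'$ be centered jointly Gaussian variables with variance $q$ and correlation $c$, independent of $B$. Let $a_j(B)$ be the normalized Hermite coefficients of $\xi\mapsto\phi(\sqrt q\,\xi+B)$. Since $1-c^j\le j(1-c)$ and $\sum_jj\,\mathbb Ea_j^2=q\,\mathbb E\phi'(Z)^2$,
$$
\sigma^2\,\mathbb E\big(\phi(g+B)-\phi(g'+B)\big)^2=2\sigma^2\sum_j(1-c^j)\,\mathbb Ea_j^2\le\chi\,\mathbb E(g-g')^2 .
$$
Rescaling $g^\ell$ to variance $q$ changes it by $o(1)$ in $L^2$. Therefore
$$
\|g^{\ell+1}-g^{k+1}\|_{L^2}\le\sqrt\chi\,\|g^\ell-g^k\|_{L^2}+o(1)\qquad\text{as }\min(\ell,k)\to\infty.
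$$
The upper limit is finite and $\chi<1$, so it is zero. ∎

In particular, $\omega_k:=\sigma^{-1}\|g^{k+1}-g^k\|_{L^2}\to0$.

## C Proof of Lemma 4.3

### C.1 Gaussian weights

We first find $p,r,k_0$ such that, for each $k\ge k_0$, w.h.p.
$$
\|D_pG\cdots D_1G\|\le\gamma\quad\text{for all gates that are $2r$-adapted to }\bar z^k. \tag{7}
$$
Constants in this subsection depend only on $\sigma,\phi,q$. Let $\epsilon>0$ be small. Choose $\alpha\in(0,\epsilon^2)$ with two properties: there are at most $e^{\epsilon^2n/4}$ subsets of $[n]$ of size at most $\alpha n$, and $\sigma^2\mathbb E[\xi^2;\mathcal A]\le\epsilon^2/2$ whenever $\mathbb P(\mathcal A)\le\alpha$.

**Step 1: the span of the orbit.** Construct $e_1,\dots,e_k$ from $\bar h^1,\dots,\bar h^k$ as in Lemma A.3. Let $E$ be their span, and let $\mathcal H$ be generated by $U,Ge_1,\dots,Ge_k$. Put $e=\bar h^k/\|\bar h^k\|$ and $D_*=\operatorname{diag}\phi'(\bar z^k)$. Both are $\mathcal H$-measurable.

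By Lemma A.2, the empirical law of $(Ge,Gu,\bar z^k)$ converges in $\mathcal W_2$ to that of $(\sigma\xi,\sigma\xi',\sqrt{q_k}\xi+B)$, where $\xi'$ is another independent standard Gaussian. This holds uniformly over unit vectors $u\in E$ orthogonal to $e$. Also,
$$
\|e-\sigma q_k^{-1/2}\phi(\bar z^k)\|\to\sigma q_k^{-1/2}\omega_k,
$$
which is small for large $k$. The function $\phi'$ is bounded and almost everywhere continuous. Thus, for $k\ge k_0(\epsilon)$, w.h.p.
$$
\frac{\sigma^2}{n}\|D_*\|_F^2\le\chi+\epsilon,\qquad |\langle e,D_*Ge\rangle-\nu|\le\epsilon,
$$
and, for all $u\in E$,
$$
\begin{aligned}
&\|D_*Gu\|^2\le(\chi+\epsilon)\|u\|^2,\quad |\langle e,D_*Gu\rangle|\le\epsilon\|u\|&&\text{if }u\perp e,\\
&\|1_NGu\|\le\epsilon\|u\|&&\text{if }\#N\le\alpha n.
\end{aligned} \tag{8}
$$
We also take $q_k\ge q/2$. Then, for each fixed $r$, w.h.p. at most $Crn$ entries of $\bar z^k$ are within $2r$ of a kink. We condition on $\mathcal H$ and assume these properties.

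**Step 2: fixed gates.** Let $p\ge2/\epsilon^2$. Fix $\mathcal H$-measurable gates $D_1,\dots,D_p$, each equal to $D_*$ outside at most $\alpha n$ indices. Let $E_0$ be a coordinate subspace of dimension at most $\lceil n/p^2\rceil$, and put $E_s=D_sGE_{s-1}$.

Continue the sequence $e_j$ so that its span successively includes $E_0,\dots,E_{p-1}$. With padding, this uses exactly $p\lceil n/p^2\rceil\le\epsilon^2n$ new vectors. Call their span $E'$. By Lemmas A.2 and A.1, each $\mathcal H$-measurable $Q$ with $\|Q\|\le1$ satisfies
$$
\|QGu\|\le\sigma\big(n^{-1/2}\|Q\|_F+2\epsilon\big)\|u\|\qquad\text{for all }u\in E',
$$
except with probability $e^{-\epsilon^2n/2}$.

Apply this to $D_*$, to every $1_N$ with $\#N\le\alpha n$, and to the projection onto $\operatorname{span}(D_*e,D_*^2GE)$. This projection has rank at most $k+1$. It controls both $\langle e,D_*Gu\rangle$ and the cross terms between $D_*GE$ and $D_*GE'$. Hence, on $\{\|G\|\le\kappa\}$ and outside an event of probability $3e^{-\epsilon^2n/4}$, (8) holds on $E\oplus E'$ with $C\epsilon$ in place of $\epsilon$. In particular, $\|(D_s-D_*)Gu\|\le C\epsilon\|u\|$ there.

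Associate with $u$ the pair $\pi(u)=(|\langle e,u\rangle|,\|u-\langle e,u\rangle e\|)^\top$. For $u\in E\oplus E'$, we obtain the entrywise inequality
$$
\pi(D_sGu)\le A_\epsilon\,\pi(u),\qquad A_\epsilon=\begin{pmatrix}|\nu|&0\\ \kappa&\sqrt\chi\end{pmatrix}+C\sqrt\epsilon\begin{pmatrix}1&1\\1&1\end{pmatrix}.
$$
By stability, we can fix $\epsilon$ so that $A_\epsilon$ has spectral radius below one. Next fix $p\ge2/\epsilon^2$ with $p\|A_\epsilon^p\|\le\gamma/2$. The product $D_pG\cdots D_1G$ has norm at most $\|A_\epsilon^p\|$ on $E_0$.

Split $\mathbb R^n$ into $p^2$ such coordinate subspaces and use Cauchy–Schwarz. On $\{\|G\|\le\kappa\}$, the full norm is at most $\gamma/2$, except with probability $3p^2e^{-\epsilon^2n/4}$.

**Step 3: all adapted gates.** A $2r$-adapted gate differs from $D_*$ by at most $Cr$ outside $Crn$ indices. Replace its entries by those of $D_*$ outside these indices, and round the rest to $r\mathbb Z\cap[-1,1]$. This changes the product by at most $Cpr\kappa^p$. The rounded $p$-tuples belong to an $\mathcal H$-measurable list of size at most $\exp(Cprn\log(1/r))$. For small $r$, independent of $k$, Step 2 and a union bound prove (7).

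### C.2 General weights

Approximate orbits have bounded norms w.h.p., so Lemma A.4 applies with a sufficiently large radius. Let $\mathcal T$ consist of the tuples $(P^t,Y^t)_{t\le k}$, $(v^s,y^s)_{s\le p}$ that give a counterexample to Lemma 4.3, for some $z$ and some gates, when $LP^t$ and $Lv^s$ are replaced by $Y^t$ and $y^s$. This set does not depend on $L$.

Consider such a tuple as in $\mathcal E_G$. By (6), the gates $D_s'=1_{N^c}D_s$ are $2r$-adapted to $\bar z^k$. By (5),
$$
\|v^s-D_s'Gv^{s-1}\|\le\|v^s-D_sy^{s-1}\|+o(1).
$$
Telescoping and (7) give
$$
\|v^p\|\le\gamma\|v^0\|+\kappa^p\sum_{s=1}^p\|v^s-D_sy^{s-1}\|+o(1).
$$
This contradicts membership in $\mathcal T$. So $\mathbb P(\mathcal E_G)\to0$, and hence $\mathbb P(\mathcal E_L)\to0$. ∎

## D Proof of Lemma 4.4

If $i\in A$, then row $i$ is independent of $\mathcal U_A$. Hoeffding's inequality on the net gives
$$
\mathbb P\Big(\sup_{\mathcal U_A}|(Lu^t)_i|>K^2\Big)\le2e^{m-cK^2}\le n^{-10}. \tag{9}
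$$
Since $\mathcal U_\emptyset\subset\mathcal U_{\{i\}}$, a union bound proves the first assertion.

For the second, we need two maximal inequalities. Let $\mathcal V$ be a fixed set of vectors containing an $n^{-2}$-net for $\|\cdot\|_\infty$ of size at most $e^m$. Its *envelope* $w$ has entries $w_j=\sup_{\mathcal V}|v_j|$. If the $Y_j$ are i.i.d. and centered, with variance at most $s^2$, then
$$
\mathbb E\sup_{\mathcal V}\Big(n^{-1/2}\sum_jY_jv_j\Big)^2\le Cms^2\big(\|w\|^2+n^{-3}\big). \tag{10}
$$
To see this, pass to the net, which costs $O(s^2n^{-3})$, and symmetrize. Given $Y$, each Rademacher sum is sub-Gaussian with variance proxy at most $n^{-1}\sum_jY_j^2w_j^2$. The expected maximum of the $e^m$ squares is at most $Cm$ times this proxy.

If also $\|v\|\le1$ and $\|v\|_\infty\le2K^2$ on $\mathcal V$, then Bernstein's inequality gives
$$
\mathbb E\sup_{\mathcal V}(Lv)_i^2\le C(m+m^2K^6/n)\le Cm. \tag{11}
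$$

Define
$$
\Lambda_t=\max\,\mathbb E\sup_{\mathcal U_A}(Lu^t)_i^2,\qquad \mu_t=\max\,\mathbb E\sup_{\mathcal U_A}(Su^t)_i^2,
$$
with both maxima taken over $\#A\le T+1-t$ and $i\in A$. We apply (10) and (11) conditionally on the rows outside $A$.

Every coordinate of $u^t$ is at most $\sqrt n$ in modulus, so each index in $A$ contributes at most one to the squared norm of an envelope. Thus $\Lambda_0\le CmT$ and $\mu_0\le Cm\tau T$.

Now let $\#A\le T-t$. For $j\notin A$, use $\mathcal U_A\subset\mathcal U_{A\cup\{j\}}$ and
$$
|u_j^{t+1}|\le2|(Lu^t)_j|+2|(Su^t)_j|.
$$
The envelope of $\{u^{t+1}:u\in\mathcal U_A\}$ therefore has $\mathbb E\|w\|^2\le T+8\Lambda_t+8\mu_t$. By (10),
$$
\mu_{t+1}\le Cm\tau\,(T+\Lambda_t+\mu_t). \tag{12}
$$

To bound $\Lambda_{t+1}$, split $u^{t+1}$ into its coordinatewise clipping at $\pm2K^2$ and a remainder. Both operations are 1-Lipschitz, so both parts inherit nets. The clipped part is covered by (11). At $j\notin A$, the remainder is at most $2|(Su^t)_j|$ in modulus unless $|(Lu^t)_j|>K^2$. By (9), its envelope has $\mathbb E\|w\|^2\le T+4\mu_t+1$. Hence
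$$
\Lambda_{t+1}\le Cm\,(T+\mu_t). \tag{13}
$$

Condition (M) gives $\tau=o(\log^{-10}n)$, so $m^2T^2\tau\to0$. For large $n$, induction in (12) and (13) yields $\Lambda_t\le C'mT$ and $\mu_t\le C''m^2T\tau\le1$ for every $t\le T$. Consequently,
$$
\mathbb E\sum_{t\le T}\sup_{\mathcal U_\emptyset}\|Su^t\|^2\le\sum_{t\le T}\mu_t\le Cm^2T^2\tau\to0.
$$
Markov's inequality completes the proof. ∎

## E Proof of Lemma 4.1

It suffices to show that, up to any fixed depth, $(h^t)$ is within $o(1)$ of an approximate orbit $(P^t)$. The claim about $\|h^\ell\|_\infty$ then follows from flatness. For the inner products, apply Lemma A.4 to pairs of approximate orbits, with inputs $x,x'$ and with $LP^t$ replaced by $Y^t$, whose inner product misses the asserted limit by more than $\delta$. By (6) and Lemma A.3, $\mathbb P(\mathcal E_G)\to0$.

### E.1 Under (M): the family of increments

Fix $\theta\in[1/2,1]$ and a large constant $M$. W.h.p., $\max|X_{ij}|\le n$, $\|b\|_\infty\le n$ and $\|\phi(b)\|\le M$. Condition on a $b$ with the last two properties.

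If $|X_{ij}|>n$ for some $i\notin A$ and some $j$, put $\mathcal U_A=\{0\}$. Otherwise, run (1) with $h_i^t$ replaced by a free parameter in $[-n^{3t},n^{3t}]$ for $i\in A$ and $1\le t\le T+1$. Set
$$
u^t=\theta^{-t}(h^{t+1}-h^t)/M.
$$
Let $\mathcal U_A$ consist of all initial segments of these sequences whose terms have norm at most one, padded with zeros. The empty segment is allowed.

We check the three conditions of Section 4.3.

1. The construction uses no row in $A$. By induction, the other coordinates also satisfy $|h^t_j|\le n^{3t}$. So when $A$ is enlarged, the new parameters can reproduce the previous values.
2. This holds with $a_j=|\phi(b_j)|/M$, because $\phi$ is 1-Lipschitz and $\theta\ge1/2$.
3. There are $O(T^2)$ parameters. Their ranges, and the Lipschitz constant of $u$ as a function of them, are $n^{O(T)}$. There are $T+2$ possible segment lengths. The logarithm of the covering number is therefore $O(T^3\log n)$.

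For the true orbit, $u^{t+1}=\theta^{-1}D_tWu^t$, where $D_t$ is the secant gate of $z^t,z^{t+1}$. As long as $u^0,\dots,u^t$ have norm at most one, Lemma 4.4 gives
$$
\|u^{t+1}-\theta^{-1}D_tLu^t\|\le2\varepsilon_n,\qquad\|u^{t+1}\|\le2\kappa\|u^t\|+2\varepsilon_n. \tag{14}
$$
For large $M$, any prescribed finite number of terms thus have norm at most $1/2$ w.h.p. Each of them is within $o(1)$ of a vector with entries $O(K^2)$. For $u^0$, this follows by truncation, since $\mathbb E\phi(B)^2<\infty$.

Summing the increments, we find flat $P^t$ with $\|h^t-P^t\|=o(1)$ and $\|Sh^t\|=o(1)$. Hence
$$
\|z^t-LP^t-b\|=o(1), \tag{15}
$$
and $(P^t)$ is an approximate orbit w.h.p. for a suitable $\varepsilon_n$.

### E.2 Bounded activations

Let $|\phi|\le M$, $\mathcal Q=[-M,M]^n$ and $F(h)=\phi(Wh+b)$. Symmetrization and the contraction principle [17, Chapter 4], with a vector $\varsigma$ of independent signs, give
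$$
\mathbb E\sup_{h\in\mathcal Q}\frac1n\sum_i|(Sh)_i|\le M\sigma\sqrt\tau+\frac{CM}n\,\mathbb E\sum_j|(S^\top\varsigma)_j|\le C'M\sigma\sqrt\tau\to0.
$$
Since $|\phi(s)-\phi(t)|^2\le2M|s-t|$, w.h.p.
$$
\sup_{h\in\mathcal Q}\|F(h)-\phi(Lh+b)\|\le\varepsilon_n. \tag{16}
$$
So $(h^t)$ is itself an approximate orbit. ∎

## F Proof of Theorem 4.5

Fix a stable input. Take $p,r,k_0$ from Lemma 4.3, and put $\theta=2^{-1/(p+1)}$ and $\vartheta=\sqrt\theta$. Choose $k\ge k_0$ with
$$
\kappa(2\kappa)^p\omega_k<(1-\theta)\rho/2.
$$
Put $\zeta=n^{-k-10}$, and choose $C_0$ so that $\vartheta^T\le\zeta^2$. Choose $M$ so that the increments in Appendix E.1 satisfy $\|u^t\|\le1/2$ for $t\le k+p$ w.h.p. Finally, choose $\delta\in(0,1/4]$ with $2\kappa M\delta<(1-\theta)\rho/4$.

### F.1 The first $T$ layers

Consider a family of low complexity, and a sequence $u^{s+1}=\theta^{-1}D_sWu^s$ whose segment $u^0,\dots,u^t$ belongs to $\mathcal U_\emptyset$, with $p\le t<T$. Suppose that $D_{t-p+1},\dots,D_t$ are $r$-adapted to $z^k$. We claim that w.h.p., for all such sequences and all such $t$,
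$$
\|u^{t+1}\|\le\tfrac12\|u^{t-p}\|+\delta. \tag{17}
$$
Set $v^s=\theta^sD_{t-p+s}Lu^{t-p+s}$ for $0\le s\le p$. By Lemma 4.4, these vectors are flat, and
$$
\|v^s-\theta^{s+1}u^{t-p+s+1}\|\le\varepsilon_n .
$$
Thus $\|v^s-D_{t-p+s}Lv^{s-1}\|\le\kappa\varepsilon_n$. Also $\|v^s\|\le\kappa$ and $\|v^0\|\le\kappa\|u^{t-p}\|$. By (15), Lemma 4.3 applies with $z=z^k$ and with $\delta/4$ in place of $\delta$. It gives (17), because $\theta^{p+1}=1/2$ and $\gamma\kappa=1/4$.

Now take the true increments, and let $\bar u=\max_{k\le s\le k+p}\|u^s\|+2\delta\le1$. By (14) and Lemma 4.1,
$$
M\theta^k\bar u\le(2\kappa)^p\omega_k+2M\delta+o(1).
$$
Suppose that $\|u^s\|\le\bar u$ for $k\le s\le t$, where $k+p\le t<T$. For $k\le s\le t+1$, we then have
$$
\|z^s-z^k\|\le\sum_{l=k}^tM\theta^l\|Wu^l\|\le\frac{M\theta^k(\kappa\bar u+\varepsilon_n)}{1-\theta}\le\rho .
$$
So $D_k,\dots,D_t$ are $r$-adapted to $z^k$, and (17) gives $\|u^{t+1}\|\le\bar u$. By induction, w.h.p.
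$$
\|h^{t+1}-h^t\|\le M\theta^t\quad(t\le T),\qquad\|z^T-z^k\|\le\rho. \tag{18}
$$

### F.2 Powers of the Jacobian

Let $\phi_\zeta(y)$ be the average of $\phi$ over $[y-\zeta,y+\zeta]$, and put
$$
d(y,y')=\int_0^1\phi_\zeta'\big(y+t(y'-y)\big)\,dt.
$$
This function is bounded by one and is $\zeta^{-1}$-Lipschitz in each argument. It satisfies
$$
|\phi(y')-\phi(y)-d(y,y')(y'-y)|\le2\zeta. \tag{19}
$$
Let $\mathbf e_i$ be the standard basis vectors. For $i\in[n]$ and $|s|\le1$, let $\tilde h^t,\tilde z^t$ be the orbit with $b+s\mathbf e_i$ in place of $b$. Let $\mathcal D$ consist of all the gates $\operatorname{diag}(d(z_l^T,\tilde z_l^T))_l$ so obtained, together with the same gates with entry $i$ set to zero.

The sequences $u^t=\theta^{-t}(DW)^t\mathbf e_j$, for $D\in\mathcal D$ and $j\in[n]$, give a second family of low complexity. To define $\mathcal U_A$, free the coordinates in $A$ of both orbits, as in Appendix E.1. This determines $D_{ll}$ for $l\notin A$ without using any row in $A$. For $l\in A$ and $t\ge1$, also make $u_l^t$ a free parameter in $[-\sqrt n,\sqrt n]$. Retain initial segments, and treat entries with $|X_{ij}|>n$, as before.

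Condition 1 holds because retained vectors have entries at most $\sqrt n$. Condition 2 holds with $a=(1,\dots,1)$. Condition 3 follows from the same count as before, since there are only $2n^2$ additional discrete choices and $\zeta^{-1}$ is a fixed power of $n$.

Since $\|\mathbf e_j\|=n^{-1/2}$, the estimate (14) shows that $u^0,\dots,u^p$ are uniformly $o(1)$. If $D$ is $r$-adapted to $z^k$, then (17) gives $\|u^t\|\le1$ for all $t\le T$. Summing over $j$, we get
$$
\|(DW)^t\|\le\|(DW)^t\|_F\le n\theta^t\qquad(t\le T).
$$
In particular, $\vartheta^{-T}\|(DW)^T\|\le1/2$. By submultiplicativity, w.h.p.
$$
\sum_{t\ge0}\vartheta^{-t}\|(DW)^t\|\le\frac{2n}{1-\vartheta}\le n^2\quad\text{for every $D\in\mathcal D$ that is $r$-adapted to }z^k. \tag{20}
$$
Let $\mathcal G$ be the set of pairs $(W,b)$ satisfying (18), (20), $\|W\|\le n$ and $\|b\|_\infty\le n$. Since $\mathbb E\|W\|_F^2=\sigma^2n$, we have $\mathbb P(\mathcal G)\to1$.

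### F.3 Distance from the kinks

We show that w.h.p. no entry of $z^T$ is within $2\zeta$ of a kink. Fix a kink $c$, an index $i$, the matrix $W$, and all coordinates of $b$ except $b_i$. Let $I$ be the set of values $b_i$ for which $(W,b)\in\mathcal G$ and $|z_i^T-c|\le2\zeta$.

Suppose that $b_i$ and $b_i+s$ lie in $I$, with $|s|\le n^{-k}$. Then
$$
\|\tilde z^k-z^k\|\le(k+1)n^{k-1/2}|s|=o(1).
$$
Applying (18) to both orbits shows that $z^T$ and $\tilde z^T$ are within $2\rho$ of $z^k$. Let $D\in\mathcal D$ be their gate with entry $i$ set to zero. By (3), it is $r$-adapted to $z^k$.

Put $y=\tilde h^T-h^T$. By (18), every entry of $y-\phi(\tilde z^T)+\phi(z^T)$ is $O(\zeta)$. Hence every entry of $y-DWy$ is $O(\zeta)$. This follows from (19) at indices other than $i$, and from $|\tilde z_i^T-z_i^T|\le4\zeta$ at $i$. By (20), $\|y\|\le Cn^2\zeta$, and so
$$
|s|=|\tilde z_i^T-z_i^T-(Wy)_i|\le4\zeta+Cn^{7/2}\zeta\le n^4\zeta.
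$$
Thus $I$ meets each interval of length $n^{-k}$ in a set of diameter at most $n^4\zeta$. As $I\subset[-n,n]$, its Lebesgue measure is at most $2n^{k+5}\zeta=2n^{-5}$. The variable $b_i$ has a bounded density and is independent of the quantities we fixed. A union bound over $i$ and $c$ proves the claim.

### F.4 All remaining layers

Work on $\mathcal G$ and on the event of Appendix F.3. Let $D\in\mathcal D$ be the gate with $s=0$ and no entry removed. It is $r$-adapted to $z^k$, and $D_{ll}=\phi'(z_l^T)+O(\zeta)$.

On the ball $\mathcal B=\{h:\|h-h^T\|\le\zeta n^{-2}\}$, each pre-activation moves by at most $\zeta$ and meets no kink. So the layer $F(h)=\phi(Wh+b)$ satisfies
$$
\|F(h)-F(h')-DW(h-h')\|\le Cn\zeta\|h-h'\|\qquad(h,h'\in\mathcal B).
$$
Define $\|v\|_*=\sum_{t\ge0}\vartheta^{-t}\|(DW)^tv\|$. By (20), $\|v\|\le\|v\|_*\le n^2\|v\|$. Also $\|DWv\|_*\le\vartheta\|v\|_*$. In this norm, the Lipschitz constant of $F$ on $\mathcal B$ is therefore at most
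$$
\vartheta+Cn^3\zeta\le\lambda:=(1+\vartheta)/2.
$$
By (18), $\|h^{T+1}-h^T\|_*\le Mn^2\zeta^2\vartheta^T$. Summing a geometric series shows inductively that the orbit stays in the ball with the same center as $\mathcal B$ and half its radius. It also gives $\|h^{t+1}-h^t\|\le M\lambda^t$ for all $t\ge0$. The limit is an equilibrium in the interior of $\mathcal B$, and it is locally attracting. This proves (a).

### F.5 The kernel and the outputs

By (a), for each $\epsilon>0$ and every sufficiently large fixed $j$, w.h.p.
$$
\sup_{j\le\ell\le\infty}\|h^\ell(x)-h^j(x)\|\le\epsilon. \tag{21}
$$
Lemma 4.1 handles the depths up to $j$. Together with (21) and Lemma 4.2, it gives (b). It also gives $\sup_{\ell\le\infty}n^{-1/2}\|h^\ell(x)\|_\infty\to0$ in probability.

Condition on $U$ and $W$. Any fixed linear combination of outputs is a weighted sum of the i.i.d. entries of $\sqrt n\,V$. Its largest coefficient tends to zero in probability, and its conditional variance converges by (b). Lindeberg's theorem and the Cramér–Wold device give (c). The limiting coordinates are independent because they use different rows of $V$. ∎

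## G Proof of Theorem 4.7

Use $F$ and $\mathcal Q$ from Appendix E.2, and take $p,r,k_0$ from Lemma 4.3. Fix $a>0$ with $\kappa^{p+1}a\le\rho$. Put $\omega=\|h^{k+1}-h^k\|+2\varepsilon_n$. By Lemmas 4.1 and 4.2, for all large fixed $k$ and small $\delta$, w.h.p.
$$
p\kappa^p\omega+\delta\le a/(8\kappa).
$$
Take any $y\in\mathcal Q$ with $\|y-h^k\|\le a$. The vectors $v^s=F^s(y)-h^k$ are flat. Let $z=Lh^k+b$, and let $D_s$ be the secant gate of $z$ and $z+Lv^{s-1}$. By (16),
$$
\|v^s-D_sLv^{s-1}\|\le\omega.
$$
Therefore $\|v^s\|\le2\kappa^pa$ for $s\le p$, and the gates $D_1,\dots,D_p$ are $r$-adapted to $z$. Lemma 4.3 gives
$$
\|v^p\|\le\frac{3a}{8\kappa},\qquad\|v^{p+1}\|\le\kappa\|v^p\|+\omega\le\frac a2,
$$
uniformly in $y$. Iterating in blocks of $p$ layers yields $\|h^\ell-h^k\|\le2\kappa^pa$ for all finite $\ell\ge k$.

Apply Theorem A.5 with $S_2=\mathcal Q$. Take $S_1$ and $S_0$ to be the intersections of $\mathcal Q$ with the open ball of radius $a$ and the closed ball of radius $a/2$ about $h^k$. This gives an exact equilibrium within $a/2$ of $h^k$. By the definition of $h^\infty$,
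$$
\limsup_\ell\|h^\ell-h^\infty\|\le3\kappa^pa,\qquad\|h^\infty-h^k\|\le5\kappa^pa.
$$
Since $a$ can be arbitrarily small, the first assertion and (21) follow. Appendix F.5 then gives (b) and (c). ∎

## H Proofs of Corollary 4.6 and Proposition 4.8

*Proof of Corollary 4.6.* Here $B\sim\mathcal N(0,s^2)$ with $s>0$, so only stability needs checking.

If $\sigma<1$, the map $t\mapsto\sigma\|\phi(t\xi+B)\|_{L^2}$ is a contraction with a positive fixed point. Moreover, $\chi\le\sigma^2$, and $|\nu|\le\sigma$ by Cauchy–Schwarz.

For ReLU, $q_{\ell+1}=\sigma^2(q_\ell+s^2)/2$ and $\chi=\nu=\sigma^2/2$.

For $\tanh$, the sequence $q_\ell$ is increasing and bounded. Since $0\le y\phi(y)\phi'(y)\le\phi(y)^2$,
$$
0\le\nu=\frac{\sigma^2\,\mathbb E[Z\phi(Z)\phi'(Z)]}{q+s^2}\le\frac q{q+s^2}<1.\qquad∎
$$

*Proof of Proposition 4.8.* For part 1, let $\beta_\ell^2=\min_c\mathbb E(g^{\ell+1}-cg^\ell)^2$. This is the conditional variance of $g^{\ell+1}$ given $(g^\ell,B)$. By (2),
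$$
\beta_{\ell+1}^2\ge\sigma^2\,\mathbb E\operatorname{Var}\big(\phi(g^{\ell+1}+B)\,\big|\,g^\ell,B\big).
$$
Since $q>0$, we have $\beta_0^2=q_1>0$. Since $\phi$ is nonconstant, every $\beta_\ell$ is then positive. If $\beta_\ell\to0$, dominated convergence shows that the right side equals $(\chi+o(1))\beta_\ell^2$, which is impossible for $\chi>1$. But (a) and Lemma 4.1 would give $\beta_\ell\le\sigma\omega_\ell\le2\sigma C\lambda^\ell$. Hence (a) fails.

Part 2 follows from the ReLU recursion above.

For part 3, $z_1^1-b_1=\sigma n^{-1/2}\sum_jX_{1j}\phi(b_j)$. The summands are i.i.d. with infinite second moment. Tightness of $n^{-1/2}$ times a sum of i.i.d. real variables forces a finite second moment [17, Section 10.1]. So $z_1^1$ is not tight. ∎
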